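\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\HH}{\mathbb H}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\te}{\widetilde\varepsilon}
\newcommand{\tz}{\widetilde z}
\newcommand{\hw}{\widehat w}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\loc}{\mathrm{loc}}

\title{An elementary proof of the Zhou--Weiss stabilization theorem\\
for a 1-D wave equation with boundary disturbance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou and Weiss showed how to stabilize an unstable or anti-stable string
from its two end displacements when the input is corrupted by a continuous
function of the state and by an external disturbance. We give a short,
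self-contained proof of their theorem, for the same controllers and the same
range of gains. For compatible initial states of finite energy the closed
loop has a unique solution, and the plant and the observer decay
exponentially. The disturbance estimator stays bounded if the disturbance is
bounded or square integrable. The main observation is that the errors of the
observer and of the estimator fit together into one unforced damped string
of length two. The closed loop then becomes a cascade of three strings, all
covered by one lemma that we derive from d'Alembert's formula. No semigroup
theory, admissibility result or earlier stability theorem is used.
\end{abstract}

\section{Introduction}

The subject of this paper is the stabilization, by output feedback, of the
system
\begin{equation}\label{plant}
\left\{\begin{aligned}
 &w_{tt}(x,t)=w_{xx}(x,t),\qquad 0<x<1,\ t>0,\\
 &w_x(0,t)=-qw(0,t),\\
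 &w_x(1,t)=u(t)+F(t),\qquad F(t)=f(w(\cdot,t),w_t(\cdot,t))+d(t).
\end{aligned}\right.
\end{equation}
Its state $(w,w_t)$ lies in $\HH=H^1(0,1)\times L^2(0,1)$, and the constant
$q>0$ makes it unstable. The control $u$ must be computed from the
displacements $w(0,t)$ and $w(1,t)$. The controller knows neither the
continuous map $f:\HH\to\R$ nor the signal $d$, which together form the
total disturbance $F$. We also treat the anti-stable plant, whose left
boundary condition is $w_x(0,t)=-qw_t(0,t)$ with $q\ne1$.

For $F=0$, the system \eqref{plant} was stabilized by backstepping in
\cite{KGBS}, and with a single displacement measurement in \cite{FG1}.
Harmonic disturbances were treated in \cite{GG}, and an infinite-dimensional
disturbance estimator was introduced for the anti-stable plant in
\cite{FG2}. Zhou and Weiss \cite{ZW1} combined an estimator, an observer and
a feedback law into a controller under which the plant decays exponentially
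for every bounded $d$. Their main result is \cite[Theorem 4.1]{ZW1}, and its
anti-stable counterpart is \cite[Theorem 5.2]{ZW1}. The argument is outlined
in \cite{ZW1} and given in detail in \cite{ZW2}. Later work on related
plants and other controllers uses Riemann variables \cite{Z}, Riesz bases
\cite{MZ} or, under Lipschitz-type assumptions on the nonlinearity, abstract
boundary control systems \cite{HP}.

The proof of Zhou and Weiss for \eqref{plant} takes as known the exponential
stability of three different wave semigroups. It also needs the
admissibility of several boundary operators, an abstract lemma on admissible
inputs, and a multiplier estimate for a boundary velocity. We prove both of
their theorems in full from one elementary lemma about a string with springs
and dampers at its ends. Two observations make this lemma sufficient. First,
the conditions that couple the two error systems at $x=1$ say exactly that
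two strings are joined there. This removes the Dirichlet problem for the
estimation error, and with it the need to estimate its Neumann trace.
Second, the backstepping transformation creates no interior source term if
it is applied to the plant instead of the observer. Every function in the
proof is then a sum of two traveling waves, and its boundary values can be
read off directly.

The controllers and the variables $p,\tz,\te$ below are those of
\cite{ZW1,ZW2}, as is the variable $\hw+Z$ in Section~\ref{s:anti}. The
Volterra transformation comes from \cite{KGBS}. To our knowledge, the use of
a transport equation to turn a measured displacement into damping goes back
to \cite{FG1}. Reflection, the method of steps and sidewise energy estimates
are classical tools; see \cite{DZ,CMM} for arguments based on d'Alembert's
formula. Our contribution is the shorter route to the theorems.

Section~\ref{s:est} contains the lemma and the equations of the estimator.
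Section~\ref{s:obs} treats the observer and the feedback law. The main
theorem is stated and proved in Section~\ref{s:main}, and its anti-stable
version in Section~\ref{s:anti}.

\section{The damped string and the disturbance estimator}\label{s:est}

Let $\ell\ge1$. A \emph{wave} on $[0,\ell]$ is a real distributional
solution of $\phi_{tt}=\phi_{xx}$ whose state
$\phi[t]=(\phi(\cdot,t),\phi_t(\cdot,t))$ is a continuous function of
$t\ge0$ with values in $H^1(0,\ell)\times L^2(0,\ell)$. Since
$\phi_t\pm\phi_x$ depends only on $t\pm x$, the waves are exactly the
functions
\begin{equation}\label{dal}
 \phi(x,t)=\alpha(t+x)+\beta(t+\ell-x),\qquad
 \alpha,\beta\in H^1_\loc[0,\infty),
\end{equation}
and we have
\begin{equation}\label{en}
 \int_0^\ell(\phi_t^2+\phi_x^2)(x,t)\dd x
 =2\int_t^{t+\ell}\big(\alpha'(s)^2+\beta'(s)^2\big)\dd s .
\end{equation}
A \emph{signal} is an element of $L^2_\loc[0,\infty)$. For each
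$x\in[0,\ell]$, formula \eqref{dal} defines the signals $\phi(x,\cdot)$,
$\phi_t(x,\cdot)$, $\phi_x(x,\cdot)$. We call them \emph{traces} and write
them as $\phi(x)$, $\phi_t(x)$, $\phi_x(x)$. Boundary conditions are
understood as equalities of signals. By \eqref{en}, locally uniform
convergence of states implies convergence of traces, so this notion of
solution includes all limits of classical solutions.

The \emph{size} at time $t$ of a wave $\phi$ is $\|\phi[t]\|$, and that of a
signal $g$ is $\|g\|_{L^2(t,t+1)}$. We are interested in three properties of
the size: being bounded, tending to zero, and decaying exponentially. One
object \emph{inherits the behavior} of another if it has each of these
properties that the other has. We will use two immediate facts.

\begin{itemize}
\item[(T)] The traces of a wave inherit its behavior. This follows from
\eqref{dal}, \eqref{en} and $|\phi(x,t)|\le C\|\phi[t]\|$.
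\item[(D)] Call a solution $P\in C([0,\infty);H^1(0,1))$ of $P_t=-P_x$ a
\emph{delay line}. It is a wave, with state $(P,-P_x)$. Let $\phi$ be a
wave, $\lambda\in\R$, and $P_0\in H^1(0,1)$ with $P_0(0)=\lambda\phi(0,0)$.
There is exactly one delay line with initial value $P_0$ and
$P(0)=\lambda\phi(0)$, namely
\[
 P(x,t)=P_0(x-t)\quad(t\le x),\qquad
 P(x,t)=\lambda\phi(0,t-x)\quad(t\ge x).
\]
By (T), it inherits the behavior of $\phi$.
\end{itemize}

\begin{lemma}\label{string}
Let $a_0,b_0,a_1,b_1\ge0$, with $a_0+a_1>0$ and $b_0+b_1>0$. For every
initial state in $H^1(0,\ell)\times L^2(0,\ell)$ and every pair of signals
$g=(g_0,g_1)$, there is a unique wave $\phi$ such that
\begin{equation}\label{bc}
 \phi_x(0)=a_0\phi(0)+b_0\phi_t(0)+g_0,\qquad
 -\phi_x(\ell)=a_1\phi(\ell)+b_1\phi_t(\ell)+g_1 .
\end{equation}
It inherits the behavior of $g$. In particular, it decays exponentially if
$g=0$.
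\end{lemma}

\begin{proof}
All constants below depend only on $\ell$ and the $a_i,b_i$. Put
$\tau=3\ell$.

\emph{Existence and uniqueness.} Normalize \eqref{dal} by $\alpha(0)=0$.
The initial state then determines $\alpha$ and $\beta$ on $[0,\ell]$, and
\eqref{bc} reads
\begin{align*}
 (1+b_0)\beta'(t+\ell)+a_0\beta(t+\ell)
   &=(1-b_0)\alpha'(t)-a_0\alpha(t)-g_0(t),\\
 (1+b_1)\alpha'(t+\ell)+a_1\alpha(t+\ell)
   &=(1-b_1)\beta'(t)-a_1\beta(t)-g_1(t).
\end{align*}
These scalar linear ODEs extend $\alpha$ and $\beta$ uniquely, as $H^1$
functions, to $[0,2\ell]$, then to $[0,3\ell]$, and so on. Each step is a
bounded linear operation, so
\begin{equation}\label{finite}
 \|\phi[t]\|\le C\big(\|\phi[0]\|+\|g\|_{L^2(0,\tau)}\big),
 \qquad 0\le t\le\tau .
\end{equation}

\emph{Decay for $g=0$.} Let
\[
 E(t)=\int_0^\ell(\phi_t^2+\phi_x^2)\dd x
      +a_0\phi(0,t)^2+a_1\phi(\ell,t)^2 .
\]
Since $a_0+a_1>0$, $\sqrt E$ is an equivalent norm of the state. By
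\eqref{en} the integral is absolutely continuous in $t$, with derivative
$2[\phi_t\phi_x]_{x=0}^{x=\ell}$. Hence
\begin{equation}\label{diss}
 E'=-2b_0\phi_t(0)^2-2b_1\phi_t(\ell)^2 .
\end{equation}
By symmetry we may assume $b_0>0$. Set
\[
 \delta=\|\phi_t(0)\|_{L^2(0,\tau)},\qquad m=\phi(0,0),\qquad
 r(x,t)=\phi(x,t)-m(1+a_0x).
\]
The wave $r$ satisfies $r(0,0)=0$, $r_t(0)=\phi_t(0)$ and
$r_x(0)=a_0r(0)+b_0r_t(0)$. So $r(0)$ is $O(\delta)$ uniformly on
$[0,\tau]$, and $r_t(0)$, $r_x(0)$ are $O(\delta)$ in $L^2(0,\tau)$. On the
square $[0,\ell]\times[\ell,2\ell]$ we have
\[
 (r_t\pm r_x)(x,t)=(r_t\pm r_x)(0,t\pm x),\qquad t\pm x\in[0,\tau].
\]
Thus $r_t$ and $r_x$ are $O(\delta)$ in $L^2$ on every horizontal and every
vertical segment of the square. Integrating in $x$ gives $r=O(\delta)$
uniformly on the square. The boundary condition at $\ell$ is
\[
 (a_0+a_1+a_0a_1\ell)\,m=-r_x(\ell)-a_1r(\ell)-b_1r_t(\ell),
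\]
and taking norms in $L^2(\ell,2\ell)$ gives $m=O(\delta)$. Therefore
$E(\ell)=O(\delta^2)$, and by \eqref{diss}
\[
 E(\tau)\le E(\ell)\le C\delta^2\le\frac{C}{2b_0}\big(E(0)-E(\tau)\big).
\]
It follows that $E(\tau)\le\theta^2E(0)$ for a constant $\theta\in(0,1)$.

\emph{General $g$.} Let $s_n=\sqrt{E(n\tau)}$ and
$\gamma_n=\|g\|_{L^2(n\tau,(n+1)\tau)}$. By superposition and
\eqref{finite}, $s_{n+1}\le\theta s_n+C\gamma_n$, so
\[
 s_n\le\theta^ns_0+C\sum_{j<n}\theta^{n-1-j}\gamma_j .
\]
Hence $s_n$ is bounded, tends to zero or decays geometrically whenever
$\gamma_n$ does. For $n\tau\le t\le(n+1)\tau$, \eqref{finite} gives
$\|\phi[t]\|\le C(s_n+\gamma_n)$.
\end{proof}

The estimates in (T), (D) and Lemma~\ref{string} are linear in the data.
When they pass on a bound $Me^{-\mu t}$, the new rate depends only on $\mu$
and the coefficients. The new constant is at most a fixed multiple of the
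sum of $M$ and the norm of the initial data.

We turn to the estimator of \cite{ZW1}. Fix $0<c_0<1$ and $c_1>0$, and write
\[
 a=\frac{c_1}{1-c_0},\qquad b=\frac{c_0}{1-c_0},\qquad
 L\phi=\phi_x(0)-a\phi(0)-b\phi_t(0).
\]
The estimator consists of two waves $v,z$ on $[0,1]$ and a delay line $W$,
subject to
\begin{equation}\label{est}
\left\{\begin{aligned}
 &v_x(0)=-qw(0)+c_1[v(0)-w(0)], && v_x(1)=u-W_x(1),\\
 &Lz=0, && z(1)=v(1)+W(1)-w(1),\\
 &W(0)=-c_0[v(0)-w(0)].
\end{aligned}\right.
\end{equation}

One computation describes the effect of all the delay lines. Let
$\phi=\rho+P$, where $\rho$ is a wave and $P$ is a delay line, and let
$c\ne1$. The condition $P(0)=-c\rho(0)$ is equivalent to
$P(0)=-\frac{c}{1-c}\phi(0)$. Since $P_x=-P_t$, it implies
\begin{equation}\label{line}
 \phi(0)=(1-c)\rho(0),\qquad \phi_x(0)=\rho_x(0)+c\rho_t(0).
\end{equation}
For $c=c_0$ this gives
\begin{equation}\label{Lid}
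 L\phi=\rho_x(0)-c_1\rho(0).
\end{equation}
Put $p=v-w+W$ and $\tz=z-p$, and apply \eqref{Lid} to $\rho=v-w$. Given
\eqref{plant}, the conditions \eqref{est} are equivalent to
\begin{gather}
 Lp=0,\qquad p_x(1)=-F,\qquad W(0)=-\tfrac{c_0}{1-c_0}\,p(0),\label{p}\\
 L\tz=0,\qquad \tz(1)=0.\label{tz}
\end{gather}

\section{The observer and the controller}\label{s:obs}

The observer of \cite{ZW1} consists of a wave $\hw$ and a delay line $Y$,
subject to
\begin{equation}\label{obs}
\left\{\begin{aligned}
 &\hw_x(0)=-qw(0)+c_1[\hw(0)-w(0)],\qquad \hw_x(1)=u-z_x(1)-Y_x(1),\\
 &Y(0)=-c_0[\hw(0)-w(0)].
\end{aligned}\right.
\end{equation}
Put $\eps=\hw-w$ and $\te=\eps+Y$. Apply \eqref{Lid} to $\rho=\eps$, and
note that $z_x(1)+F=\tz_x(1)$ by \eqref{p}. Given \eqref{plant} and
\eqref{est}, the conditions \eqref{obs} are therefore equivalent to
\begin{gather}
 L\te=0,\qquad \te_x(1)+\tz_x(1)=0,\label{te}\\
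 Y(0)=-\tfrac{c_0}{1-c_0}\,\te(0).\label{Y}
\end{gather}
The next proof shows that \eqref{tz} and \eqref{te} describe a single
string.

\begin{lemma}\label{glue}
Let $a,b>0$. For all initial states $\te[0],\tz[0]\in\HH$ with
$\tz(1,0)=0$, there is a unique pair of waves $\te,\tz$ satisfying
\eqref{tz} and \eqref{te}. Both decay exponentially.
\end{lemma}

\begin{proof}
For any two waves $\te,\tz$ on $[0,1]$, define
\[
 \Phi(x,t)=\begin{cases}
  \te(x,t), & 0\le x\le1,\\
  (\te+2\tz)(2-x,t), & 1<x\le2 .
 \end{cases}
\]
The jumps of $\Phi$ and $\Phi_x$ at $x=1$ are $2\tz(1)$ and
$-2[\te_x(1)+\tz_x(1)]$. They vanish if $\Phi$ is a wave on $[0,2]$.
Conversely, if they vanish, then $\Phi$ is continuous and
$\Phi_t\pm\Phi_x$ is a function of $t\pm x$ on the whole strip, so $\Phi$ is
a wave. Hence \eqref{tz} and \eqref{te} hold if and only if $\Phi$ is a wave
on $[0,2]$ with
\[
 \Phi_x(0)=a\Phi(0)+b\Phi_t(0),\qquad -\Phi_x(2)=a\Phi(2)+b\Phi_t(2).
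\]
Since $\tz(1,0)=0$, the initial state of $\Phi$ lies in
$H^1(0,2)\times L^2(0,2)$. By Lemma~\ref{string} there is exactly one such
$\Phi$, and it decays exponentially. We recover $\te$ by restriction, and
$\tz(x,t)=\frac12[\Phi(2-x,t)-\Phi(x,t)]$.
\end{proof}

The even and odd parts of $\Phi$ about $x=1$ are $\te+\tz$ and $-\tz$. They
solve the Neumann and Dirichlet problems that are treated separately in the
proof of \cite[Theorem 3.1]{ZW1}.

Now let $c_2,c_3>0$ and $k=c_2+q$. The feedback law of \cite{ZW1} is
\begin{equation}\label{u}
 u=z_x(1)+Y_x(1)-c_3\hw_t(1)-k\hw(1)
   -k\int_0^1e^{q(1-\xi)}[c_3\hw_t(\xi)+q\hw(\xi)]\dd\xi .
\end{equation}
For a wave $\phi$ on $[0,1]$, define the signal
\[
 K\phi=\phi_x(1)+c_3\phi_t(1)+k\phi(1)
   +k\int_0^1e^{q(1-\xi)}[c_3\phi_t(\xi)+q\phi(\xi)]\dd\xi .
\]
By (T) and the Cauchy--Schwarz inequality, it inherits the behavior of
$\phi$. Given \eqref{obs}, the law \eqref{u} is equivalent to $K\hw=0$, that
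is, to $Kw=-K\eps$. We regard this as a boundary condition for the plant.

\begin{lemma}\label{back}
Let $q,c_2,c_3>0$. For every initial state in $\HH$ and every signal $g$,
there is a unique wave $w$ with $w_x(0)=-qw(0)$ and $Kw=g$. It inherits the
behavior of $g$.
\end{lemma}

\begin{proof}
The operators $(J_sh)(x)=\int_0^xe^{s(x-\xi)}h(\xi)\dd\xi$, $s\in\R$,
commute and are bounded on $L^2(0,1)$ and on $H^1(0,1)$. Convolving the
kernels gives $kJ_qJ_{-c_2}=J_q-J_{-c_2}$. So the substitutions
\[
 \psi=w+kJ_qw,\qquad w=\psi-kJ_{-c_2}\psi
\]
are inverse to each other. Every wave $\phi$ satisfies
\[
 (J_s\phi)_x=\phi+sJ_s\phi,\qquad
 (\partial_x^2-\partial_t^2)J_s\phi=e^{sx}[\phi_x(0)+s\phi(0)].
\]
The second identity follows by integrating by parts twice if $\alpha,\beta$
in \eqref{dal} are smooth, and by approximation in $H^1_\loc$ in general.
It shows that $J_s\phi$ is a wave whenever $\phi_x(0)=-s\phi(0)$. The first
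identity gives $\psi_x(0)=w_x(0)+kw(0)$, while $\psi(0)=w(0)$. Taking $s=q$
and $s=-c_2$, we see that $w$ is a wave with $w_x(0)=-qw(0)$ if and only if
$\psi$ is a wave with $\psi_x(0)=c_2\psi(0)$. The first identity also gives
$Kw=\psi_x(1)+c_3\psi_t(1)$. The problem is thus equivalent to
\[
 \psi_x(0)=c_2\psi(0),\qquad -\psi_x(1)=c_3\psi_t(1)-g,
\]
and Lemma~\ref{string} applies.
\end{proof}

\section{Well-posedness and exponential stability in closed loop}
\label{s:main}

The closed loop consists of \eqref{plant}, \eqref{est}, \eqref{obs} and
\eqref{u}.\footnote{Where these equations are collected in
\cite[Section 4]{ZW1}, the condition for $w_x(1,t)$ has the misprint $c_3+q$
for the coefficient $c_2+q$ of the feedback law.} Its state is
\[
 X=(w,w_t,v,v_t,z,z_t,W,\hw,\hw_t,Y)\in
 \mathcal H=\HH^3\times H^1(0,1)\times\HH\times H^1(0,1).
\]
A subscript $0$ on a component denotes its initial value.

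\begin{theorem}[Zhou and Weiss]\label{main}
Let $q>0$, $0<c_0<1$ and $c_1,c_2,c_3>0$. Let $f:\HH\to\R$ be continuous and
$d\in L^2_\loc[0,\infty)$. Let $X_0\in\mathcal H$ satisfy
\begin{equation}\label{comp}
\begin{gathered}
 z_0(1)=v_0(1)+W_0(1)-w_0(1),\\
 W_0(0)=-c_0[v_0(0)-w_0(0)],\qquad Y_0(0)=-c_0[\hw_0(0)-w_0(0)].
\end{gathered}
\end{equation}
Then the closed loop has a unique solution $X\in C([0,\infty);\mathcal H)$
starting from $X_0$, and
\begin{equation}\label{decay}
 \|w[t]\|+\|\hw[t]\|+\|Y(\cdot,t)\|_{H^1}\le Me^{-\mu t}\|X_0\|,
 \qquad t\ge0,
\end{equation}
where $M,\mu>0$ depend only on $q,c_0,\dots,c_3$. Moreover, the quantity
$\|v[t]\|+\|z[t]\|+\|W(\cdot,t)\|_{H^1}$
\begin{itemize}
\item[\rm(i)] is bounded if $d\in L^\infty(0,\infty)$ or
  $d\in L^2(0,\infty)$;
\item[\rm(ii)] tends to zero if $f(0,0)=0$ and $d\in L^2(0,\infty)$;
\item[\rm(iii)] decays exponentially if $f\equiv0$ and $d\equiv0$.
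\end{itemize}
\end{theorem}

\begin{proof}
Take as unknowns the waves $\te,\tz,w,p$ and the delay lines $Y,W$. This is
a bounded linear change of variables, with the bounded inverse
\begin{equation}\label{inv}
 \hw=w+\te-Y,\qquad v=w+p-W,\qquad z=p+\tz .
\end{equation}
By Sections~\ref{s:est} and~\ref{s:obs}, the closed loop is equivalent to
\eqref{p}, \eqref{tz}, \eqref{te}, \eqref{Y},
\begin{equation}\label{w}
 w_x(0)=-qw(0),\qquad Kw=-K(\te-Y),
\end{equation}
and $w_x(1)=u+F$. The last equation is now the only one that contains $u$,
so it merely defines $u$. The conditions \eqref{comp} say that $\tz(1,0)=0$
and that $W_0,Y_0$ are compatible as required in (D). We solve the equations
in three stages.

\emph{The errors.} Lemma~\ref{glue} gives $\te$ and $\tz$. Then \eqref{Y}
and (D) give $Y$. All three decay exponentially, and hence so does the
signal $K(\te-Y)$.

\emph{The plant.} Lemma~\ref{back} gives the solution $w$ of \eqref{w}. It
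decays exponentially, and by \eqref{inv} so does $\hw$. Neither $f$ nor $d$
has appeared so far, and all the estimates are linear in $\|X_0\|$. This
proves \eqref{decay}.

\emph{The estimator.} Since $w$ is known, $F(t)=f(w[t])+d(t)$ is a known
signal. Lemma~\ref{string}, with $(a_0,b_0,a_1,b_1)=(a,b,0,0)$ and
$g=(0,F)$, gives the wave $p$ in \eqref{p}, and (D) gives $W$. Both inherit
the behavior of $F$, and by \eqref{inv} so do $v$ and $z$. The function
$t\mapsto f(w[t])$ is continuous and tends to $f(0,0)$, so it is bounded.
Hence the size of $F$ is bounded in case (i), tends to zero in case (ii),
and is zero in case (iii).

Each stage has exactly one solution, so the same is true of the closed loop.
\end{proof}

By (T), the signal $F+z_x(1)=\tz_x(1)$ also has exponentially decaying size.
In particular, $-z_x(1)$ estimates $F$ with an error in $L^2(0,\infty)$, as
stated in \cite{ZW1}.

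\section{The anti-stable plant}\label{s:anti}

Let $q>0$, $q\ne1$, and replace the left boundary condition in
\eqref{plant} by
\begin{equation}\label{aplant}
 w_x(0)=-qw_t(0).
\end{equation}

\subsection{Estimator, observer and controller}

The design in \cite[Section 5]{ZW1} differs from the previous one as
follows. In the definition of $L$ we now take
\[
 a=\frac{c_1}{1-c_0},\qquad b=\frac{c_0-q}{1-c_0}.
\]
The conditions on $v_x(0)$ and $\hw_x(0)$ in \eqref{est} and \eqref{obs}
become
\begin{equation}\label{aleft}
 v_x(0)=-qv_t(0)+c_1[v(0)-w(0)],\qquad
 \hw_x(0)=-q\hw_t(0)+c_1[\hw(0)-w(0)].
\end{equation}
There is a third delay line $Z$ besides $W$ and $Y$,\footnote{The equation
$Y_t=-Y_x$ of the observer is misprinted as $Y_t=Y_x$ in the closed-loop
display of \cite[Section 5.3]{ZW1}.} and \eqref{u} is replaced by
\begin{equation}\label{au}
 Z(0)=-c_2\hw(0),\qquad
 u=z_x(1)+Y_x(1)-Z_x(1)-c_3[\hw(1)+Z(1)].
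\end{equation}

\subsection{Well-posedness and exponential stability in closed loop}

\begin{theorem}[Zhou and Weiss]
Suppose that $\frac{c_1}{1-c_0}$, $\frac{c_0-q}{1-c_0}$,
$\frac{c_2-q}{1-c_2}$ and $c_3$ are positive, that $f:\HH\to\R$ is
continuous, and that $d\in L^2_\loc[0,\infty)$. Let
$(X_0,Z_0)\in\mathcal H\times H^1(0,1)$ satisfy \eqref{comp} and
$Z_0(0)=-c_2\hw_0(0)$. Then the anti-stable closed loop has a unique
solution $(X,Z)\in C([0,\infty);\mathcal H\times H^1(0,1))$ starting from
$(X_0,Z_0)$, and
\[
 \|w[t]\|+\|\hw[t]\|+\|Y(\cdot,t)\|_{H^1}+\|Z(\cdot,t)\|_{H^1}
 \le Me^{-\mu t}\|(X_0,Z_0)\|,\qquad t\ge0,
\]
where $M,\mu>0$ depend only on $q,c_0,\dots,c_3$. Assertions
{\rm(i)--(iii)} of Theorem~\ref{main} also hold.
\end{theorem}

\begin{proof}
With the new value of $b$, identity \eqref{Lid} becomes
$L\phi=\rho_x(0)+q\rho_t(0)-c_1\rho(0)$. Given the plant equations, the
estimator and the observer are therefore again equivalent to \eqref{p},
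\eqref{tz}, \eqref{te} and \eqref{Y}, with $a,b>0$. Only the second stage of
the proof of Theorem~\ref{main} has to be changed.

Use $\psi=\hw+Z$ as an unknown in place of $w$. By \eqref{te} and \eqref{Y},
the wave $\eps=\te-Y$ satisfies $\eps_x(0)=-q\eps_t(0)+c_1\eps(0)$. So
\eqref{aplant} is equivalent to $\hw_x(0)=-q\hw_t(0)+c_1\eps(0)$. Now apply
\eqref{line} with $\rho=\hw$ and $c=c_2$, and use the observer's condition
at $x=1$. The equations \eqref{aplant} and \eqref{au} take the equivalent
form
\[
 \psi_x(0)=\frac{c_2-q}{1-c_2}\,\psi_t(0)+c_1\eps(0),\qquad
 -\psi_x(1)=c_3\psi(1),\qquad Z(0)=-\frac{c_2}{1-c_2}\,\psi(0).
\]
The signal $\eps(0)$ is known from the first stage and decays exponentially.
Hence Lemma~\ref{string} and (D) determine $\psi$ and $Z$ uniquely, and both
decay exponentially. So do $\hw=\psi-Z$ and $w=\hw-\eps$. The third stage
now applies as before.
\end{proof}

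\section{Conclusion}

In suitable variables, each closed loop of Zhou and Weiss is a cascade of
three damped strings, together with delay lines that record their boundary
displacements. The first string has length two, carries both errors and has
no input. It drives the second, which determines the plant. The total
disturbance acts only on the third, and nothing is fed back from there. This
is why continuity of $f$ suffices and no fixed point argument is needed.

\end{document}
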